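\documentclass{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Loc}{\mathcal{P}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Predictive PAC Learning and Local Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shalizi and Kontorovich proved that mixtures from a learnable class of
processes are learnable, provided that risk is measured along the sample path
which produced the data. We show that the process need not be such a mixture.
It only has to share its $k$-dimensional marginals with one, where $k$ depends
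on nothing but the VC dimension $d$ of the function class. No mixing or
independence assumption is placed on the components. The least $k$ which always
works is $2^{\Theta(d)}$, and no finite $k$ works when $d$ is infinite. The
accuracy demanded of the components tightens from $\epsilon$ to order
$\epsilon^{1+O_d(1/k)}$, and a loss of this form is unavoidable. When the
components are absolutely regular at a common rate, a nearly quadratic $k$ is
enough.
\end{abstract}

\section{Introduction}

Generalization bounds for dependent data usually begin with a hypothesis about
the law of the entire sample path. (See \cite{Yu,MR,KM} for mixing conditions,
\cite{BR,Pestov} for exchangeability, and \cite{AN} for ergodicity, which gives
uniform convergence over VC classes but no common rate.) \citet[Theorem 2]{SK}
added a closure principle: if a class of processes admits distribution-free
predictive PAC learning, then so does the class of its mixtures, with the same
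sample complexity. Being a mixture is again a constraint on the joint laws of
arbitrarily many observations. We ask how many of these laws the conclusion
needs. The answer is that joint laws of one fixed order suffice, at every
accuracy and for every class of components.

\paragraph{Main results}
We extend the theorem of \cite{SK} from mixtures to all processes which agree
with a mixture on every set of $k=2^{O(d)}$ observations (Theorem
\ref{thm:main}), with explicit sample complexities (see also Corollary
\ref{cor:rate}). We then show that $k$ must be exponential in $d$ (Theorem
\ref{thm:exp}), that the form of the loss in sample complexity is right
(Theorem \ref{thm:loss}), and that finite VC dimension is necessary (Theorem
\ref{thm:infinite}). For the uniform mixtures of absolutely regular processes
studied in \cite{SK}, the order drops to nearly quadratic (Theorem
\ref{thm:mar}). The proofs link these questions to sample compression, and rely
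on three recent results on that subject \cite{Chernikov,HS,Cai}, quoted below
as Facts \ref{fact:proper}--\ref{fact:improper}.

\paragraph{Notation}
A process is a law for a sequence $X_1,X_2,\ldots$ in a measurable space $\X$.
We write $\nu g=\int g\,d\nu$, and $P_n=n^{-1}\sum_{t\le n}\delta_{X_t}$ for
the empirical measure. The class $\F$ consists of countably many measurable
functions $\X\to[0,1]$. Its \emph{dimension} $d$ is the VC dimension of the
subgraphs $\{(x,u)\in\X\times[0,1]:u<f(x)\}$; for indicator functions this is
the usual VC dimension. A signed measure $\sigma$ has positive and negative
parts $\sigma^{\pm}$, and $\|\sigma\|_1$ is the sum of their masses.
Logarithms are natural.

\section{Local Decompositions}

Say that a process \emph{has long-run averages} if, for every bounded
measurable $g$, the means $P_ng$ converge in probability. We call the limit
$P_\infty g$. Every stationary process has long-run averages, and then
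$P_\infty g=\E[g(X_1)\mid\mathcal{I}]$, where $\mathcal{I}$ is the invariant
$\sigma$-field. Throughout, $\M$ is a class of processes with long-run
averages.

\begin{definition}
A process $\rho$ is a \emph{$k$-local mixture} from $\M$ if there is a
probability measure $\pi$ on $\M$ such that, for all times $t_1,\ldots,t_k$,
the vector $(X_{t_1},\ldots,X_{t_k})$ has the same law under $\rho$ as under
$\int\mu\,d\pi(\mu)$. The class of all such $\rho$ is $\Loc_k$.
\end{definition}

Three features of this definition will matter.
\begin{enumerate}
\item The classes $\Loc_k$ decrease with $k$, and all of them contain the
  mixtures from $\M$. We do not require their members to be stationary.
\item The components of $\rho$ need not resemble members of $\M$. For example,
  two mixtures of IID coin tosses have the same $k$-dimensional marginals as
  soon as their priors on the bias share $k$ moments, and such priors can have
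  disjoint supports. So one cannot argue by conditioning on the component, as
  is done in \cite{SK}.
\item Let $\Phi$ be a polynomial of degree at most $k$ in finitely many
  empirical means $P_ng$, where both $n$ and the bounded function $g$ may vary.
  Then $\Phi$ is a sum of functions of at most $k$ observations each, so
  \begin{equation}\label{eq:poly}
    \E_\rho\Phi=\int\E_\mu\Phi\,d\pi(\mu).
  \end{equation}
  Taking $\Phi=(P_ng-P_mg)^2$ and using bounded convergence shows that $P_ng$
  is Cauchy in $L_2(\rho)$. Hence, for $k\ge2$, every member of $\Loc_k$ has
  long-run averages.
\end{enumerate}

\section{Predictive PAC for Local Mixtures}

The generalization error along a sample path is
\[
\Gamma_n=\sup_{f\in\F}|P_nf-P_\infty f|.
\]
For stationary processes, the following is the distribution-free predictive
PAC learning of \cite{SK}.

\begin{definition}
The \emph{sample complexity} $s(\epsilon,\delta,\F,\M)$ is the least integer
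$s\ge1$ such that $\PP_\mu(\Gamma_n\ge\epsilon)\le\delta$ for all $n\ge s$ and
all $\mu\in\M$. The class $\M$ is \emph{learnable} for $\F$ if this is finite
for all $\epsilon,\delta\in(0,1)$.
\end{definition}

To use (\ref{eq:poly}), we need a polynomial which can stand in for a supremum
over $\F$. An obvious candidate is the expected value of the same supremum on a
random subsample of $k$ observations. That leaves an error of order
$\sqrt{d/k}$ however large $n$ is, so it does not give learnability for any
fixed $k$. We need a polynomial which is small exactly when the supremum is
small, and we build it from a compression scheme.

Let $\mathcal{C}$ be a class of subsets of a finite set. A labeled sample is
\emph{realizable} if it agrees with a member of $\mathcal{C}$. A
\emph{compression scheme of size $\ell\ge1$} \cite{LW} is a reconstruction map,
which takes a realizable sample of at most $\ell$ points and one of $2^\ell$
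tags, and returns a set. Every realizable sample, of any size, must agree with
the set reconstructed from one of its subsamples and some tag. The scheme is
\emph{proper} if it always returns a member of $\mathcal{C}$.

\begin{fact}[{\citet[Theorem 1.2]{Chernikov}}]\label{fact:proper}
There is an absolute constant $K$ such that every nonempty class of VC
dimension at most $d$ has a proper compression scheme of size
$\lceil2^{Kd}\rceil$.
\end{fact}

Fix a finite nonempty $\G\subseteq\F$. Its subgraphs cut $\X\times[0,1]$ into
finitely many measurable cells. Regard the subgraphs as a class of sets of
cells, and fix a compression scheme of size $\ell$ for this class. Given
probability measures $\nu,\nu'$ on $\X$, put $\lambda=(\nu+\nu')/2$ and run the
reconstruction map on a random input, as follows. Draw, all independently,
$x_1,\ldots,x_\ell$ from $\lambda$, uniform $u_1,\ldots,u_\ell\in[0,1]$,
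uniform marks $y_1,\ldots,y_\ell\in\{0,1,*\}$, and a uniform tag. The input
sample consists of the cells containing $(x_i,u_i)$, labeled $y_i$, for those
$i$ with $y_i\ne*$. If this is not a realizable sample, return the subgraph of
a fixed member of $\G$. The output $H$ is a union of cells. Let $h(x)$ be the
Lebesgue measure of $\{u:(x,u)\in H\}$. For even $p\ge2$, define
\begin{equation}\label{eq:Q}
Q(\nu,\nu')=\E\big[(\nu h-\nu'h)^p\big],
\qquad
D(\nu,\nu')=\max_{f\in\G}|\nu f-\nu'f|.
\end{equation}

\begin{lemma}\label{lem:poly}
Put $\kappa=10\ell$ and $k=p+\kappa$. Then $Q$ is a polynomial of degree at
most $k$ in the integrals, under $\nu$ and $\nu'$, of finitely many fixed
bounded functions, and
\[
Q\ge\Big(\frac{\kappa}{6k}\Big)^{\kappa}D^k .
\]
If the scheme is proper, then also $Q\le D^p$.
\end{lemma}

\noindent\textsc{Proof:}
For a cell $C$, let $g_C(x)$ be the Lebesgue measure of $\{u:(x,u)\in C\}$. The
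point $(x_i,u_i)$ falls in $C$ with probability $\lambda g_C$, and
$h=\sum_{C\subseteq H}g_C$. Thus $Q$ is a polynomial of degree at most
$\ell+p\le k$ in the numbers $\nu g_C$ and $\nu'g_C$. If the scheme is proper,
then $h\in\G$, and so $Q\le D^p$.

For the lower bound, assume $D>0$ and let $f$ attain it. Let $\Lambda$ be the
product of $\lambda$ and Lebesgue measure on $[0,1]$, and let $\err(H)$ be the
$\Lambda$-measure of the symmetric difference between $H$ and the subgraph of
$f$. We claim that
\begin{equation}\label{eq:hit}
\theta:=\PP(\err(H)\le\eta)\ge\eta^{\kappa}
\qquad\text{for }0<\eta\le1/2.
\end{equation}
Put $r=\lfloor\eta^{-4}\rfloor$. Draw $r\ell$ independent points from $\Lambda$
and label them by the subgraph of $f$. Some choice of $\ell$ of the indices, of
marks, and of a tag reconstructs a set which agrees with all the labels; unused
indices get the mark $*$. For each fixed choice, the other $(r-1)\ell$ points
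are independent of the reconstruction. There are $6^\ell$ choices of marks and
tag, so the union bound gives
\[
1\le\binom{r\ell}{\ell}6^\ell\,\E\big[(1-\err(H))^{(r-1)\ell}\big]
 \le(6er)^\ell\theta+\big(6er\,e^{-\eta(r-1)}\big)^\ell .
\]
With $v=1/\eta\ge2$, we have $6er\,e^{-\eta(r-1)}\le6v^4e^{2-v^3}\le96e^{-6}<1/2$.
Therefore $\theta\ge(12er)^{-\ell}$. Since $12e\le\eta^{-6}$, this proves
(\ref{eq:hit}).

Now $|(\nu-\nu')(h-f)|\le2\lambda|h-f|\le2\err(H)$. Take $\eta=\kappa D/(2k)$,
which is at most $1/2$. With probability at least $\eta^\kappa$, we then have
$|\nu h-\nu'h|\ge D-2\eta=Dp/k$. As $p$ is even and
$(p/k)^p=(1+\kappa/p)^{-p}\ge e^{-\kappa}$,
\[
Q\ge\Big(\frac{\kappa D}{2k}\Big)^{\kappa}e^{-\kappa}D^p
 \ge\Big(\frac{\kappa}{6k}\Big)^{\kappa}D^k . \qquad\Box
\]

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is an even integer $\kappa=2^{O(d)}$, with
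$\kappa\ge10$, for which the following holds. Let $\F$ have dimension at most
$d$, let $k>\kappa$ be even, and put $p=k-\kappa$. Then, for every class $\M$,
every $k$-local mixture $\rho$ from $\M$, and every $n$,
\begin{equation}\label{eq:main}
\E_\rho\Gamma_n^{k}\le\Big(\frac{6k}{\kappa}\Big)^{\kappa}
\sup_{\mu\in\M}\E_\mu\Gamma_n^{p}.
\end{equation}
In particular, if $\M$ is learnable for $\F$, then so is $\Loc_k$, and
\begin{equation}\label{eq:sample}
s(\epsilon,\delta,\F,\Loc_k)\le s(\epsilon_k,\epsilon_k^{\,p},\F,\M),
\qquad
\epsilon_k=\epsilon\left[\frac{\delta}{2}
\Big(\frac{\kappa\epsilon}{6k}\Big)^{\kappa}\right]^{1/p}.
\end{equation}
\end{theorem}

\noindent\textsc{Proof:}
Take $\ell=\lceil2^{Kd}\rceil$ and $\kappa=10\ell$. For a finite
$\G\subseteq\F$, build $Q$ from the proper scheme of Fact \ref{fact:proper}. By
Lemma \ref{lem:poly} and (\ref{eq:poly}), for all $n$ and $m$,
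\begin{equation}\label{eq:transfer}
\Big(\frac{\kappa}{6k}\Big)^{\kappa}\E_\rho D(P_n,P_m)^k
\le\E_\rho Q(P_n,P_m)
=\int\E_\mu Q(P_n,P_m)\,d\pi(\mu).
\end{equation}
By properness, the right side is at most
$\int\E_\mu D(P_n,P_m)^p\,d\pi(\mu)$. As $m\to\infty$, the variable
$D(P_n,P_m)$ tends in probability to $\max_{f\in\G}|P_nf-P_\infty f|$, both
under $\rho$ and under each $\mu$. Bounded convergence gives
\[
\Big(\frac{\kappa}{6k}\Big)^{\kappa}\E_\rho\max_{f\in\G}|P_nf-P_\infty f|^k
\le\sup_{\mu\in\M}\E_\mu\Gamma_n^p .
\]
The constants do not depend on $\G$, so letting $\G$ increase to $\F$ proves
(\ref{eq:main}).

If $n\ge s(\epsilon_k,\epsilon_k^{\,p},\F,\M)$, then
$\E_\mu\Gamma_n^p\le2\epsilon_k^{\,p}$ for all $\mu\in\M$, because
$\Gamma_n\le1$. Markov's inequality and (\ref{eq:main}) then give
$\PP_\rho(\Gamma_n\ge\epsilon)\le
2\epsilon^{-k}(6k/\kappa)^\kappa\epsilon_k^{\,p}=\delta$. $\Box$

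\medskip
Thus the single order $k=\kappa+2$ serves for every $\epsilon$, every $\delta$
and every $\M$. Matching more marginals improves the accuracy $\epsilon_k$,
which tends to $\epsilon$ as $k\to\infty$. When the components are learnable at
the IID rate, it is better to use (\ref{eq:main}) directly.

\begin{corollary}\label{cor:rate}
In Theorem \ref{thm:main}, suppose that $k\ge2\kappa$, and that for some
$A\ge1$ we have $s(\epsilon,\delta,\F,\M)\le A\epsilon^{-2}\log(e/\delta)$ for
all $\epsilon,\delta\in(0,1)$. Then
\[
s(\epsilon,\delta,\F,\Loc_k)\le
\frac{200Ak}{\epsilon^2}\,(\epsilon^{\kappa}\delta)^{-2/(k-\kappa)} .
\]
\end{corollary}

\noindent\textsc{Proof:}
The hypothesis gives $\PP_\mu(\Gamma_n\ge u)\le e^{1-nu^2/A}$ for $0<u<1$.
Integrating, $\E_\mu\Gamma_n^p\le e\,(p/2)!\,(A/n)^{p/2}\le e\,(Ap/(2n))^{p/2}$.
Since $p\ge\kappa\ge10$, we have $e(6k/\kappa)^\kappa\le e(6e)^p\le20^p$. By
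(\ref{eq:main}),
\[
\PP_\rho(\Gamma_n\ge\epsilon)\le
\epsilon^{-\kappa}\Big(\frac{200Ap}{n\epsilon^2}\Big)^{p/2}.
\]
This is at most $\delta$ once
$n\ge200Ap\,\epsilon^{-2}(\epsilon^\kappa\delta)^{-2/p}$. Replacing the factor
$p$ by $k$ absorbs the rounding to an integer. $\Box$

\medskip
In particular, marginals of order $O(\kappa\log(e/\epsilon)+\log(1/\delta))$
preserve the sample complexity $A\epsilon^{-2}\log(e/\delta)$ up to a factor
$O_d(\log(e/\epsilon))$.

For a true mixture, the lossless bound of \cite{SK} remains the sharper one;
Theorem \ref{thm:loss} will show that it cannot extend to $\Loc_k$. Another
close relative of Theorem \ref{thm:main} is the moment method for $k$-wise
independent variables \cite{SSS}, which has been used to construct
$\epsilon$-approximations of finite set systems \cite{GR}. There the reference
process is a single product measure. Here it is arbitrary, and the target
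$P_\infty$ is random. Pairs of arbitrary laws with equal $k$-dimensional
marginals, and their duality with low-degree polynomials, are studied in
\cite{BIVW} under the name of bounded indistinguishability. As for Lemma
\ref{lem:poly}, replacing a norm by a polynomial is the theme of
\cite{Barvinok}, where the quality of the approximation depends on the ambient
dimension. The union bound behind (\ref{eq:hit}) is that of \cite{LW}, used
here to bound the success probability of a random message from below.

\section{Indistinguishable Processes}

Our lower bounds compare two processes with the same $k$-dimensional marginals.
Two of them use the following device. Given a law on $\X^B$, concatenate
independent blocks drawn from it, and start reading at a uniformly random
position of the first block. This \emph{block process} is stationary and
ergodic, being a factor of a tower of constant height over an IID sequence. Its
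long-run averages are the expected averages over one block. If two block laws
have the same marginals on all sets of at most $k$ positions, then the two
processes have the same $k$-dimensional marginals.

\subsection*{The order of the marginals}

One might suspect that the exponential in Theorem \ref{thm:main} comes only
from the method of proof. To show otherwise, we start from the construction
which shows that Fact \ref{fact:proper} is tight.

\begin{fact}[{\citet[\S2, Lemmas 4--6]{HS}}]\label{fact:HS}
For all integers $k,q\ge2$ there are a finite class $\mathcal{H}$ of indicator
functions on a finite set $\mathcal{Z}$, a random list
$T=(T_1,\ldots,T_N)\in\mathcal{Z}^N$, and a random target $h^*\in\mathcal{H}$,
such that:
\begin{enumerate}
\item[(a)] $N$ depends only on $k$, and $\mathcal{H}$ has VC dimension
  $O(\log k)$, uniformly in $q$;
\item[(b)] $\sum_{i=1}^Nh(T_i)=\mathbf{1}\{h\ne h^*\}$ for every
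  $h\in\mathcal{H}$;
\item[(c)] for each fixed set $J$ of at most $k$ indices, no rule guesses $h^*$
  from $T_J=(T_i)_{i\in J}$ with probability greater than $2^k/q$.
\end{enumerate}
\end{fact}

(This is their construction with $k+1$ rounds.) Property (c) says that the
target is hard to guess, whereas we need two laws whose marginals agree
exactly. We obtain approximate agreement by deleting a random half of the
class, with a computation as in the leftover hash lemma \cite{ILL}. We then
correct the marginals, in the spirit of \cite{AGM}, at a cost which does not
depend on the size of $\mathcal{Z}$.

\begin{theorem}\label{thm:exp}
There is a constant $c>0$ such that, for all large $d$ and
$k=\lfloor2^{cd}\rfloor$, there are a class $\F$ of indicator functions of VC
dimension at most $d$, a number $\epsilon>0$, and stationary ergodic processes
$\mu_q,\rho_q$ $(q\ge2)$ with these properties. The processes $\mu_q$ and
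$\rho_q$ have the same $k$-dimensional marginals, the class $\M=\{\mu_q\}$ is
learnable for $\F$, and
\[
\lim_{q\to\infty}\PP_{\rho_q}(\Gamma_n\ge\epsilon)=1\qquad\text{for every }n.
\]
Hence the least order $k$ at which learnability always passes from $\M$ to
$\Loc_k$, in dimension at most $d$, is $2^{\Theta(d)}$.
\end{theorem}

\noindent\textsc{Proof:}
Fix $q$ and apply Fact \ref{fact:HS}. For signs
$\chi:\mathcal{H}\to\{\pm1\}$, consider the signed measure
$S=\E[\chi(h^*)\delta_T]$ on $\mathcal{Z}^N$. Its marginal on $J$ is
$S_J(z)=\sum_h\chi(h)p_J(z,h)$, where $p_J(z,h)=\PP(T_J=z,h^*=h)$. If the signs
are independent and uniform, and $|J|\le k$, then Cauchy--Schwarz and (c) give
\begin{align*}
\E_\chi\|S_J\|_1
&\le\sum_z\Big(\sum_hp_J(z,h)^2\Big)^{1/2}
\le\sum_z\Big(\PP(T_J=z)\max_hp_J(z,h)\Big)^{1/2}\\
&\le\Big(\sum_z\max_hp_J(z,h)\Big)^{1/2}\le\sqrt{2^k/q}.
\end{align*}
Fix signs for which $\sum_{|J|\le k}\|S_J\|_1\le2^N\sqrt{2^k/q}$, and let
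$\F_q=\{h:\chi(h)=1\}$. Then $S=S_{\rm in}-S_{\rm out}$, where
$S_{\rm in}=\PP(T\in\cdot\,,h^*\in\F_q)$ and
$S_{\rm out}=\PP(T\in\cdot\,,h^*\notin\F_q)$.

To correct the marginals, fix $z_0\in\mathcal{Z}$ and expand
\[
\delta_T=\bigotimes_{i=1}^N\big(\delta_{z_0}+(\delta_{T_i}-\delta_{z_0})\big)
=\sum_J\Delta_J,
\]
where $\Delta_J$ has the factor $\delta_{T_i}-\delta_{z_0}$ for $i\in J$ and
$\delta_{z_0}$ otherwise. The term $\Delta_J$ depends only on $T_J$, and
$\|\Delta_J\|_1\le2^{|J|}$. If $|J|>k$, its marginals of order at most $k$
vanish, since some factor of total mass zero is integrated out. So
$G=\sum_{|J|\le k}\E[\chi(h^*)\Delta_J]$ has the same marginals of order at
most $k$ as $S$, and
\[
\|G\|_1\le2^k\sum_{|J|\le k}\|S_J\|_1\le\xi_q:=2^{k+N}\sqrt{2^k/q}.
\]
By (a), $\xi_q\to0$ as $q\to\infty$. The positive measures $S_{\rm out}+G^+$
and $S_{\rm in}+G^-$ have equal marginals of order at most $k$. In particular
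they have the same mass, namely $(1+\|G\|_1)/2$. Normalize them to probability
laws $\Pi$ and $\Pi'$. Call a draw \emph{exceptional} if it comes from the
summand $G^\pm$; this has probability at most $2\xi_q$ under either law.

A block consists of $q$ observations, made by drawing one list and then
sampling its entries independently and uniformly. Let $\mu_q$ and $\rho_q$ be
the block processes whose lists follow $\Pi$ and $\Pi'$ respectively. Any $k$
observations in a block use at most $k$ entries of its list, so these processes
have the same $k$-dimensional marginals. Put the sets $\mathcal{Z}$ for
different $q$ side by side, extend all functions by zero, and let
$\F=\bigcup_q\F_q$. A shattered set lies within one of the parts, where the
other classes add only the zero function. So $\F$ has VC dimension
$O(\log k)$, which is at most $d$ if $c$ is small.

Under $\mu_q$, only $\F_q$ contributes to $\Gamma_n$. Given the lists and the
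starting position, the observations are independent. By (b), every $f\in\F_q$
has conditional mean exactly $1/N$ at each time whose list is not exceptional.
Consequently $|P_\infty f-1/N|\le2\xi_q$. Symmetrization and Sauer's lemma,
which do not require identical distributions, now give
\[
\E_{\mu_q}\Gamma_n\le4\xi_q+2\sqrt{2\log\big(2(n+1)^d\big)/n}.
\]
For each fixed $q$ we also have $\E_{\mu_q}\Gamma_n\to0$, since $\F_q$ is
finite. As $\xi_q\to0$, it follows that $\sup_q\E_{\mu_q}\Gamma_n\to0$. Thus
$\M$ is learnable.

Under $\rho_q$ the long-run averages are the same constants, so
$P_\infty f\ge1/N-2\xi_q$ for $f\in\F_q$. With probability at least
$1-n/q-2\xi_q$, the first $n$ observations come from one list whose target
belongs to $\F_q$. By (b), that target has empirical mean zero. This proves the
displayed limit with $\epsilon=1/(2N)$. The last assertion follows on comparing
with Theorem \ref{thm:main}. $\Box$

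\subsection*{The loss in sample complexity}

Corollary \ref{cor:rate} loses a factor $k$, and powers of $1/\epsilon$ and
$1/\delta$ with exponents of order $1/k$. All three losses occur already in
dimension one. The proof extracts the diagonal of a polynomial with roots of
unity, a device of \citet{AG}.

\begin{theorem}\label{thm:loss}
Let $\F$ consist of the indicators of the points of a countably infinite set.
There is a class $\M$ of stationary ergodic processes with
$s(\epsilon,\delta,\F,\M)\le11\epsilon^{-2}\log(e/\delta)$ for all
$\epsilon,\delta\in(0,1)$, such that
\[
s(\epsilon,\delta,\F,\Loc_k)\ge
\frac{10^{-5}k}{\epsilon^2}\,(\epsilon\delta)^{-2/k}
\]
whenever $k\ge2$, $\epsilon,\delta\le1/4$ and $\epsilon\delta\le50^{-k}$.
\end{theorem}

\noindent\textsc{Proof:}
Take $\X=\mathbb{N}\times\{\pm1\}$, and let $\M$ consist of all stationary
ergodic processes satisfying
\begin{equation}\label{eq:tail}
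\PP(\Gamma_n\ge n^{-1/2}+2u)\le3e^{-nu^2}\qquad\text{for all }n\ge1,\ u>0.
\end{equation}
Choosing $u=\epsilon/3$ shows that its sample complexity is at most
$\lceil9\epsilon^{-2}\log(3/\delta)\rceil\le11\epsilon^{-2}\log(e/\delta)$.
Now fix $k,\epsilon,\delta$ as in the statement, and put
\[
M=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon),\qquad
b=50(\epsilon\delta)^{1/k}\le1,\qquad\alpha=3\delta.
\]

We first match moments. Let $R$ be a real polynomial of degree at most $k$ in
$z_1,\ldots,z_M$, with $|R|\le1$ on $[-b,b]^M$. Let $\zeta=x+iy\in\mathbb{C}^M$
have coordinates of modulus one. The polynomial $v\mapsto R(b(x+vy)/2)$ is
bounded by $1$ on $[-1,1]$. Bernstein's bound on the growth of polynomials off
an interval, at $v=i$, gives $|R(b\zeta/2)|\le(1+\sqrt2)^k$. For $1\le a\le k$,
let $c_a$ be the sum of the coefficients of $z_1^a,\ldots,z_M^a$ in $R$. Take
$\zeta_j=\omega\omega_j$, where $\omega$ is uniform on the unit circle and the
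$\omega_j$ are uniform $a$th roots of unity, all independent. In
$\E[\omega^{-a}R(b\zeta/2)]$, a monomial survives only if it has degree $a$ and
all its exponents are multiples of $a$. So this expectation equals
$(b/2)^ac_a$. If $U$ is uniform on the standard basis of $\mathbb{R}^M$, then
\[
|UR-R(0)|=\frac1M\Big|\sum_{a=1}^kc_a\Big|
\le\frac{(1+\sqrt2)^k}{M}\sum_{a=1}^k(2/b)^a\le\frac{2(5/b)^k}{M}.
\]
By the Hahn--Banach and Riesz theorems, some signed measure $\sigma$ on
$[-b,b]^M$, with $\|\sigma\|_1\le2(5/b)^k/M$, has the same moments up to degree
$k$ as $U-\delta_0$. Its total mass is zero, so $\sigma^+$ and $\sigma^-$ have
a common mass $w$, and $\alpha w\le12\cdot10^{-k}\le e^{-k}$. Hence
\[
\Pi=\alpha\sigma^++(1-\alpha w)\delta_0,
\qquad
\Pi'=\alpha U+\alpha\sigma^-+(1-\alpha-\alpha w)\delta_0
\]
are probability laws on $[-1,1]^M$ with equal moments up to degree $k$.

Let $L=\lfloor2kM^2/b^2\rfloor$. To make a block of length $2L$, draw $z$, and
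then draw independent observations from $\{1,\ldots,M\}\times\{\pm1\}$. The
point $(j,y)$ has probability $(1+yz_j)/(2M)$ in the first half of the block,
and $(1-yz_j)/(2M)$ in the second. Let $\mu$ and $\rho$ be the block processes
with $z\sim\Pi$ and $z\sim\Pi'$. They have the same $k$-dimensional marginals,
since the probability of any $k$ observations in a block is a polynomial of
degree at most $k$ in $z$. Under both, each of the $2M$ points has long-run
frequency $1/(2M)$.

To see that $\mu\in\M$, condition on the vectors $z$ and the starting position.
Then $\Gamma_n\le V+W$, where $V$ is the largest deviation of the conditional
mean of $P_nf$ from $P_\infty f$, and $W$ is the largest deviation of $P_nf$
from its conditional mean. Complete blocks contribute nothing to $V$. So $V=0$
unless the first or the last block has $z\ne0$, which has probability at most
$2e^{-k}$. In every case,
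\[
V\le\frac{b}{2M}\min\Big(1,\frac{2L}{n}\Big)
\le\frac{b}{2M}\sqrt{\frac{2L}{n}}\le\sqrt{\frac kn}.
\]
These two observations give $\PP(V\ge u)\le2e^{-nu^2}$ for all $u>0$. The
conditional variances of the $P_nf$ sum to at most $1/n$, so $W$ has
conditional mean at most $n^{-1/2}$. The bounded differences inequality gives
$\PP(W\ge n^{-1/2}+u)\le e^{-2nu^2}$. This proves (\ref{eq:tail}), and so
$\rho\in\Loc_k$.

Finally let $n=\lceil L/2\rceil$. Under $\rho$, with probability at least
$\alpha/2>\delta$, the first $n$ observations lie in one half of a block whose
$z$ is a basis vector. One of the $2M$ points then cannot appear, and
$\Gamma_n\ge1/(2M)\ge\epsilon$. The sample complexity of $\Loc_k$ therefore
exceeds
$n\ge kM^2/(2b^2)\ge10^{-5}k\epsilon^{-2}(\epsilon\delta)^{-2/k}$. $\Box$

\subsection*{Infinite dimension}

The theorem of \cite{SK} places no restriction on $\F$. For local mixtures a
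restriction is needed, and for indicator functions the one in Theorem
\ref{thm:main} is exactly right. The proof matches power sums, as in lower
bounds for estimating the size of a support \cite{RRSS}.

\begin{theorem}\label{thm:infinite}
Let $\F$ be a class of indicator functions of infinite VC dimension. For every
$k\ge2$ there is a class $\M$ of IID processes which is learnable for $\F$,
while $\Loc_k$ is not.
\end{theorem}

\noindent\textsc{Proof:}
Let $\M$ consist of the IID processes whose marginal is a combination of at
most $k$ point masses. Bounding $\Gamma_n$ by total variation distance gives
$\E_\mu\Gamma_n\le\sqrt{k/n}$, so $\M$ is learnable. Fix distinct positive
$a_1,\ldots,a_k$ with sum one. The map taking a vector to its first $k$ power
sums has an invertible Jacobian at $a$, by the Vandermonde determinant. So
there is $\theta>0$ such that, for every integer $r\ge1$, some positive
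$b_1,\ldots,b_k$ satisfy
\[
\sum_ib_i^j+r(\theta/r)^j=\sum_ia_i^j\qquad(1\le j\le k).
\]
Take a shattered set of $k+r$ points. Assign to them, in uniformly random
order, either the weights $(a,0,\ldots,0)$ or the weights
$(b,\theta/r,\ldots,\theta/r)$, and then sample IID. The probability of any $k$
observations is a symmetric polynomial of degree at most $k$ in the weights,
and hence a function of their first $k$ power sums. The first process is a
mixture from $\M$, so the second belongs to $\Loc_k$. Under the second, some
$f\in\F$ picks out exactly those of the $r$ added points which have not yet
been observed. Thus $\Gamma_n\ge\theta(1-n/r)$, and $r$ is arbitrary. $\Box$

\section{Local Mixtures of Absolutely Regular Processes}

Properness entered Theorem \ref{thm:main} because the components were only
known to behave well on $\F$. Absolutely regular components behave well on
other functions too, which lets us use a much smaller scheme.

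For a stationary $\mu$, let $\beta_\mu(a)$ be the supremum over $t$ of the
total variation distance between the joint law of $(X_1,\ldots,X_t)$ and
$(X_{t+a},X_{t+a+1},\ldots)$ and the product of their laws. Here the distance
is the largest difference in the probability of an event. Fix a sequence
$\tilde\beta(a)\to0$, and let $\M$ be the class of stationary processes with
$\beta_\mu\le\tilde\beta$. Its members are ergodic, and their mixtures are the
$\tilde\beta$-uniform MARs of \cite{SK}.

\begin{fact}[{\citet[Theorem 1.1]{Cai}}]\label{fact:improper}
Every nonempty class of VC dimension at most $d$, where $d\ge1$, has a
compression scheme, not necessarily proper, of size $O(d^2\log^2(2d))$.
\end{fact}

\begin{theorem}\label{thm:mar}
For every $d\ge1$ there is an even integer $\kappa'=O(d^2\log^2(2d))$ for which
the following holds. Let $\F$ have dimension at most $d$, let $k>\kappa'$ be
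even, and let $\rho$ have the $k$-dimensional marginals of a
$\tilde\beta$-uniform MAR. Then, for all integers $n,a\ge1$,
\[
\E_\rho\Gamma_n^k\le\Big(\frac{6k}{\kappa'}\Big)^{\kappa'}
\left[6\tilde\beta(a)+\Big(\frac{8ka}{n}\Big)^{(k-\kappa')/2}\right].
\]
In particular, the class of all such $\rho$ is learnable for $\F$.
\end{theorem}

\noindent\textsc{Proof:}
Take $\ell$ from Fact \ref{fact:improper}, and put $\kappa'=10\ell$ and
$p=k-\kappa'$. For a finite $\G\subseteq\F$, build $Q$ from this scheme.
Inequality (\ref{eq:transfer}) holds with $\kappa'$ in place of $\kappa$, since
it did not use properness. Write $\mu^{(1)}$ for the law of $X_1$ under $\mu$.
As $Q$ is a polynomial in finitely many means, ergodicity gives
$\E_\mu Q(P_n,P_m)\to\E_\mu Q(P_n,\mu^{(1)})$ as $m\to\infty$. Passing to the
limits in $m$ and $\G$ as before, it is enough to show that, for $\mu\in\M$,
\begin{equation}\label{eq:mar}
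\E_\mu Q(P_n,\mu^{(1)})\le6\tilde\beta(a)+(8ka/n)^{p/2}.
\end{equation}

Draw independent uniform times $s_1,\ldots,s_\ell,t_1,\ldots,t_p$ from
$\{1,\ldots,n\}$. By (\ref{eq:Q}), the left side of (\ref{eq:mar}) is the
expectation of
\[
\Psi=\prod_{j=1}^p\big(h(X_{t_j})-\mu^{(1)}h\big)\in[-1,1],
\]
where the input $x_i$ used to build $h$ is, according to a fair coin, either
$X_{s_i}$ or an independent draw from $\mu^{(1)}$. Condition on all the
randomness other than the process. Form a graph on the $\ell+p$ draws of times,
joining two when they differ by less than $a$.

Suppose some $t_j$ is isolated. Let $Y^-$ and $Y^+$ be the observations at the
other selected times, before and after $t_j$. The law of $(Y^-,X_{t_j},Y^+)$ is
within $2\tilde\beta(a)$ of the product of its three marginals. That product is
within $\tilde\beta(a)$ of the law in which $(Y^-,Y^+)$ keeps its joint
distribution and $X_{t_j}$ is independent of it. Under this last law $\Psi$ has
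mean zero, because $h$ and the other factors are functions of $(Y^-,Y^+)$. So
the conditional mean of $\Psi$ is at most $6\tilde\beta(a)$.

If no $t_j$ is isolated, properly two-color a spanning forest of the graph. One
color contains at least $p/2$ of the $t_j$, and each of them has a neighbor of
the other color. So there is a set $I$ of $p/2$ of the $t_j$, each of which has
a neighbor outside $I$. For a fixed $I$, given the times outside it, this has
probability at most $(2ka/n)^{p/2}$. There are at most $2^p$ sets $I$, which
proves (\ref{eq:mar}). Learnability follows by taking
$a=\lceil\sqrt n\rceil$. $\Box$

\medskip
The case $\tilde\beta\equiv0$, $a=1$ covers every process whose $k$-dimensional
marginals are those of a mixture of IID sequences.

\section{Discussion and future work}

For a class of finite dimension $d$, distribution-free predictive PAC
learnability is decided by the marginals of one finite order, and it survives
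replacing a mixture by any process with the same marginals of that order. In
the worst case the order is $2^{\Theta(d)}$. Two quantitative questions remain
open. Corollary \ref{cor:rate} and Theorem \ref{thm:loss} show that, for fixed
$d$ and large $k$, the worst-case excess exponent of $1/\epsilon$ is of order
$1/k$, but they do not determine how its constant depends on $d$. And for
absolutely regular components we do not know whether order $O(d)$ is enough. By
the proof of Theorem \ref{thm:mar}, this would follow from compression schemes
of linear size.

\end{document}
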